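# On the Asymmetry between Positive and Negative Partial Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine learning a language from text may be given a grammar for part of the language (a positive explanation) or for part of its complement (a negative explanation). Jain and Sharma measured the quality of explanations by density, and found that the two kinds yield parallel strict hierarchies. It is asked here whether this symmetry belongs to the information itself or to the numbering of strings in which density is measured.

It is shown that the symmetry breaks when quality is the density guaranteed under every recursive numbering. The quality of a negative explanation is then always 0 or 1, so the negative hierarchy collapses. The positive hierarchy stays strict between any two real numbers, even in the presence of a negative explanation of quality 1. Furthermore, for languages that have negative explanations of quality 1, a machine with oracle $\emptyset'''$ can recover one from a text and any positive explanation of nonzero quality. No oracle allows negative explanations to replace positive ones.

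# 1 Introduction

Imagine a child who hears the sentences of a language and has two teachers. One supplies a rule generating some grammatical strings. The other supplies a rule generating some ungrammatical strings. Are the teachers giving help of the same kind?

Jain and Sharma [JS91] modeled both teachers within Gold's paradigm [Gol67]. The quality of the first rule is its density in the language, and that of the second is its density in the complement. Their results suggest that the answer is yes. Their Theorems 17–20 come in mirror-image pairs, and their Corollary 4 treats the two densities alike: any increase in either one increases learning power.

Density, however, refers to a numbering of the strings, a dependence pointed out in the conclusion of [JS91]. We therefore credit a rule only with the density that it has in every recursive numbering, and compare the teachers again. They now differ in two ways.

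First, only positive information comes in degrees. A negative explanation has quality 0 or 1 (Theorem 1), whereas every increase in the quality of positive explanations makes new classes learnable (Theorem 3). The reason lies in how the two proportions behave as the language is enumerated. The proportion of the complement covered by a negative explanation can only rise. The proportion of the language covered by a positive explanation can fall, after a numbering has committed itself to an order.

Second, a positive explanation of nonzero quality determines, up to finite differences, which negative explanations have quality 1. Given the former, the latter can only save the learner computation (Theorem 2), and this saving is sometimes indispensable (Theorem 5). A positive explanation, on the other hand, can supply information that no computation extracts from a negative one.

We now note related work. Density was used in inductive inference by Royer [Roy86]. Later studies of additional information treat finite negative data [BCJ95], frequency computations [CKKK97], and oracles [KS01]. The infimum of density over recursive permutations is due to Astor [Ast15], and we use its relative version. Maximal sets have value 1 (a result of Jockusch, see [Ast15]), and coinfinite r.e. sets that are not high have value 0 [Ast18]. The latter paper also proves a zero–one law for Turing degrees. Theorem 1 concerns individual sets, and covers every r.e. subset of every infinite co-r.e. set. Its proof extends an approximation theorem of Downey, Jockusch and Schupp [DJS13]. Theorems 3 and 4 strengthen Theorems 19 and 17 of [JS91]. The method used there leaves infinite recursive parts of a language unexplained, which Lemma 2 below rules out.

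# 2 Notation

$\mathbb N$ is the set of natural numbers, $\varphi$ is an acceptable programming system, and $W_i$ is the domain of $\varphi_i$. We call $i$ a *grammar* for $W_i$. Pairs are identified with numbers through a recursive bijection $\langle\cdot,\cdot\rangle$. We write $|A|$ for cardinality, $\overline A$ for $\mathbb N-A$, and $\subset$ for proper inclusion. For $a\in\mathbb N\cup\{*\}$, $A=^aB$ means that $A$ and $B$ differ in at most $a$ elements (finitely many if $a=*$). The variable $d$, with or without decorations, ranges over the real interval $[0,1]$.

A *language* is an infinite r.e. set with infinite complement. Finite and cofinite sets are excluded because density in a finite set is not an asymptotic notion.

A *coding* is a recursive permutation $\pi$, viewed as the list $\pi(0),\pi(1),\ldots$. A *$\pi$-interval* is a set $\{\pi(x)\mid u\le x\le v\}$. It is *initial* if $u=0$. The identity coding is $\mathrm{id}$.

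The symbol ■ ends the proof of a theorem, and □ ends other proofs.

# 3 Language Learning

## 3.1 Fundamental Paradigms

A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. For a finite sequence $\sigma$, $\mathrm{content}(\sigma)$ is the set of numbers in it. A *machine* is a total recursive map from finite sequences, and any additional inputs, to grammars.

**Definition 1** [Gol67, CL82] A machine $\mathbf{TxtEx}^a$-*identifies* $L$ if on every text for $L$ its outputs converge to some $i$ with $W_i=^aL$. It $\mathbf{TxtBc}^a$-*identifies* $L$ if on every text for $L$ all but finitely many of its outputs $i$ satisfy $W_i=^aL$.

The name of a criterion also denotes the collection of classes identified under it by a single machine. $\mathbf{Cr}$ stands for any of the criteria in Definition 1. We use the locking sequence lemma, which holds also for noncomputable learners.

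**Lemma 1** [BB75, CL82] *If $\mathbf M$ $\mathbf{TxtBc}^*$-identifies $L$, there is a $\sigma$ with content in $L$ such that $W_{\mathbf M(\tau)}=^*L$ for every extension $\tau$ of $\sigma$ with content in $L$.*

## 3.2 Additional Information of Intrinsic Quality

**Definition 2** Let $A\subseteq B$, with $B$ infinite. Put
$$\mathbf{rd}_\pi(A;B)=\liminf_{|B\cap J|\to\infty}\frac{|A\cap J|}{|B\cap J|},$$
where $J$ ranges over initial $\pi$-intervals. Define $\mathbf{urd}_\pi(A;B)$ in the same way using all $\pi$-intervals. The *intrinsic* and *intrinsic uniform* relative densities are
$$\mathbf{ird}(A;B)=\inf_\pi\mathbf{rd}_\pi(A;B),\qquad \mathbf{iurd}(A;B)=\inf_\pi\mathbf{urd}_\pi(A;B),$$
where $\pi$ ranges over codings.

**Definition 3** A *positive explanation* of $L$ is an r.e. subset of $L$, and its *quality* is its density in $L$. A *negative explanation* is an r.e. subset of $\overline L$, and its quality is its density in $\overline L$. The following prefixes specify the density used.

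| Density | Positive | Negative |
|---|---|---|
| $\mathbf{rd}_{\mathrm{id}}$ | $\mathbf{Ap}$ | $\mathbf{ACp}$ |
| $\mathbf{urd}_{\mathrm{id}}$ | $\mathbf{UAp}$ | $\mathbf{UACp}$ |
| $\mathbf{ird}$ | $\mathbf{IAp}$ | $\mathbf{IACp}$ |
| $\mathbf{iurd}$ | $\mathbf{IUAp}$ | $\mathbf{IUACp}$ |

$\mathbf M$ $\mathbf{IAp}^{d_1}\mathbf{IACp}^{d_2}\mathbf{Cr}$-*identifies* $L$ if $\mathbf M(p,q,\cdot)$ $\mathbf{Cr}$-identifies $L$ whenever $W_p$ is a positive explanation of quality at least $d_1$ and $W_q$ is a negative explanation of quality at least $d_2$. The other combinations are defined likewise.

The first two rows give the criteria of [JS91]. An omitted prefix means that no explanation of that kind is supplied, which is equivalent to superscript 0. A collection can only grow when a superscript is raised or a letter $\mathbf U$ or $\mathbf I$ is added to a prefix.

To treat both intrinsic densities together, let $(\delta_\pi,\delta)$ stand for either $(\mathbf{rd}_\pi,\mathbf{ird})$ or $(\mathbf{urd}_\pi,\mathbf{iurd})$. A *window* is an initial $\pi$-interval in the first case and any $\pi$-interval in the second. Then $\delta_\pi(A;B)\ge d$ iff for every $d'<d$ there is a constant $c$ such that
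$$|A\cap J|\ge d'|B\cap J|-c\quad\text{for all windows }J.\tag{1}$$
In particular, density does not decrease when $B$ is replaced by an infinite set between $A$ and $B$. All asymptotic estimates below are uniform in $J$.

The next lemma adapts Astor's passage from injections to permutations [Ast15].

**Lemma 2** *Suppose $A\subseteq B$, $C$ is recursive, and $B\cap C$ has an infinite r.e. subset. Then*
$$\delta(A\cap C;B\cap C)\ge\delta(A;B).$$
*Consequently, if $\delta(A;B)>0$, then $B-A$ has no infinite r.e. subset.*

**Proof of Lemma 2:** Fix a coding $\pi$ and an infinite recursive $Z\subseteq B\cap C$. List $C$ in the order given by $\pi$. For $k\ge1$, insert the $k$-th element of $\overline C$, if there is one, just after the $k^2$-th element of $Z$ in this list. The result is a coding $\pi'$.

Let $J$ be a window for $\pi$ with $m=|B\cap C\cap J|>0$. The least $\pi'$-interval $J'$ containing $J\cap C$ is a window for $\pi'$. It consists of $J\cap C$ and at most $\sqrt m+1$ inserted elements. For $d'<\delta(A;B)$, applying (1) to $J'$ gives
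$$|A\cap C\cap J|\ge d'm-c-\sqrt m-1.$$
This proves the inequality. For the last assertion, an infinite r.e. subset of $B-A$ would contain an infinite recursive $C$, for which the left side is 0. □

# 4 Negative Additional Information

We first approximate a negative explanation by a recursive set. For $B=\mathbb N$ and ordinary density, Lemma 3 is essentially Theorem 3.9 of [DJS13], whose look-ahead argument we follow.

**Lemma 3** *Let $N$ be an r.e. subset of an infinite co-r.e. set $B$, and let $0<d<\delta_\pi(N;B)$. There is a recursive $R\subseteq N$ such that $N-R$ is infinite and $\delta_\pi(R;B)\ge d$.*

**Proof of Lemma 3:** We may assume that $\pi=\mathrm{id}$ and $d$ is rational. Choose an integer $c$ such that $|N\cap J|\ge d|B\cap J|-c$ for all windows. Let $N^s$ increase to $N$ and $B^s$ decrease to $B$, effectively. For each window $J$, the inequality $|N^s\cap J|\ge d|B^s\cap J|-c$ eventually becomes true, and it then stays true. So there is an increasing recursive $t$ with
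$$|N^{t(y)}\cap J|\ge d|B\cap J|-c\quad\text{for all windows }J\subseteq[0,y].\tag{2}$$
Choose an infinite recursive set $\{z_0<z_1<\cdots\}\subseteq N$, and put
$$g(x)=z_{(x+1)^2},\qquad R'=\{x\mid x\in N^{t(g(x))}\}.$$
Then $R'$ is a recursive subset of $N$. Let $J$ be a window and $m=|B\cap J|$.

In the ordinary case, $J=[0,y]$ for some $y$. If $x\in N^{t(y)}-R'$, then $g(x)<y$, and hence $(x+1)^2\le m$. By (2), $|R'\cap J|\ge dm-c-\sqrt m$.

In the uniform case, put $y_0=0$, $y_{k+1}=g(y_k)$, and $J_k=[y_k,y_{k+1})$. Since $R'\supseteq N^{t(y_{k+1})}\cap J_k$, (2) gives
$$|R'\cap J\cap J_k|\ge d|B\cap J\cap J_k|-c.$$
The interval $J_k$ contains at least $(y_k+1)^2-y_k>k$ elements of $B$. Thus $J$ meets $O(\sqrt m+1)$ of these intervals, and summing gives $|R'\cap J|\ge dm-O(\sqrt m+1)$.

In either case, obtain $R$ by deleting the $k^2$-th element of $R'$ for every $k\ge1$. This removes at most $\sqrt m+1$ elements from $J$. □

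**Theorem 1** *If $N$ is an r.e. subset of an infinite co-r.e. set $B$, then each of $\mathbf{ird}(N;B)$ and $\mathbf{iurd}(N;B)$ is 0 or 1.*

**Proof of Theorem 1:** Suppose $d=\delta_\pi(N;B)<1$ for some $\pi$. We show that $\delta(N;B)=0$, and may assume $d>0$. For $0<\varepsilon<d$, take $R$ from Lemma 3 with $\delta_\pi(R;B)\ge d-\varepsilon$.

There is a sequence of windows $J$ along which $m=|B\cap J|\to\infty$ and $|N\cap J|/m\to d$. Along it,
$$|(N-R)\cap J|\le(\varepsilon+o(1))m,\qquad |(B-R)\cap J|\ge(1-d-o(1))m.$$
Since $N-R$ is infinite and r.e., Lemma 2 applies with $C=\overline R$. It gives
$$\delta(N;B)\le\delta_\pi(N-R;B-R)\le\frac{\varepsilon}{1-d}.$$
Let $\varepsilon$ tend to 0. ■

**Corollary 1** *For $d>0$, $\mathbf{IACp}^d\mathbf{Cr}=\mathbf{IACp}^1\mathbf{Cr}$ and $\mathbf{IUACp}^d\mathbf{Cr}=\mathbf{IUACp}^1\mathbf{Cr}$. The same holds in the presence of any positive prefix.*

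Theorem 1 also applies to positive explanations of *recursive* languages. With $B=\mathbb N$, it applies to the domains of partial explanations of functions. The intrinsic density hierarchies therefore collapse in both of those settings.

Theorem 2 says that, given a positive explanation, the remaining level of negative information can be replaced by an oracle.

**Theorem 2** *Suppose $d>0$, $\mathcal L\in\mathbf{IAp}^d\mathbf{IACp}^1\mathbf{Cr}$, and every member of $\mathcal L$ has a negative explanation of quality 1. Then a machine with oracle $\emptyset'''$ $\mathbf{IAp}^d\mathbf{Cr}$-identifies $\mathcal L$. The same holds if either kind of quality is measured by $\mathbf{iurd}$ throughout.*

**Proof of Theorem 2:** Let $\delta$ be the density used for negative explanations.

**Claim 1** *Let $L,L'$ be languages and $P\subseteq L\cap L'$. Suppose that neither $L-P$ nor $L'-P$ has an infinite r.e. subset. Let $N,N'$ be negative explanations of quality 1 for $L,L'$, respectively. Then $N'\cap L$ is finite and $\delta(N'-L;\overline L)=1$.*

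**Proof of Claim 1:** The r.e. set $N'\cap L$ lies in $L-P$, so it is finite. Similarly, $N\cap L'$ is finite. For each coding and each $d'<1$, there are therefore constants such that, for all windows $J$,
$$|(N'-L)\cap J|\ \ge\ d'|\overline{L'}\cap J|-c_1\ \ge\ d'|N\cap J|-c_2\ \ge\ (d')^2|\overline L\cap J|-c_3.$$
Let $d'$ tend to 1. □

Call $\langle i,q\rangle$ *suitable for $p$* if:

1. $W_i$ is a language containing $W_p$;
2. $W_i-W_p$ has no infinite r.e. subset; and
3. $W_q\subseteq\overline{W_i}$ and $\delta(W_q;\overline{W_i})=1$.

The first two conditions are $\Pi_3$. The third is $\Pi_4$, because being an index of a coding is $\Pi_2$ and each rational instance of inequality (1) is here $\Sigma_1$. By the limit lemma, a machine with oracle $\emptyset'''$ can converge to the least suitable pair whenever one exists.

Now let a text for $L\in\mathcal L$ be given, with a grammar $p$ for a positive explanation of quality at least $d$. A suitable pair exists by Lemma 2 and the hypothesis. On input $\sigma$, take the current guess $\langle i,q\rangle$ and compute $F=W_q\cap\mathrm{content}(\sigma)$. From $q$ and $F$, form a grammar $q'$ for $W_q-F$.

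By Claim 1, $q'$ converges to a grammar for a negative explanation of $L$ of quality 1. It suffices to output $\mathbf M(p,q',\sigma)$, where $\mathbf M$ identifies $\mathcal L$ from both explanations. ■

# 5 Positive Additional Information

## 5.1 A Construction

We build r.e. sets $P\subseteq L$ and $N\subseteq\overline L$. For each coding, almost every element of $L-P$ will enter $L$ only after that coding has listed it. This idea is familiar from Lachlan's major subsets [Lac68]. Here we must also control densities, in all codings at once.

Fix a maximal set $V$ [Fri58]. Thus $V$ is r.e. and coinfinite, and every r.e. set contains either finitely many or almost all elements of $\overline V$. We need the following standard property.

**Lemma 4** *Let $g$ be recursive. For almost all $n\in\overline V$, every larger element of $\overline V$ exceeds $g(n)$.*

**Proof of Lemma 4:** Assume that $g$ is strictly increasing and $g(x)>x$. Put $y_0=0$, $y_{k+1}=g(y_k)$, and $J_k=[y_k,y_{k+1})$. Consider the set of $x$ such that all smaller elements of the interval containing $x$ lie in $V$. This set is r.e., and contains exactly one element of $\overline V$ from each $J_k$ that meets $\overline V$. By maximality, almost every $J_k$ contains at most one element of $\overline V$. Again by maximality, almost all of $\overline V$ lies in intervals $J_k$ with $k$ of a single parity. The lemma follows. □

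The construction has one parameter, called a *rule*. This is an algorithm whose input is a number $n$, a finite set $B$ with $|B|\ge(n+2)^4$, and linear orders $<_i$ on $B$ for some of the $i\le n$. Its output is a set $T\subseteq B$.

Partition $\mathbb N$ into consecutive intervals $I_0,I_1,\ldots$, called *blocks*, where
$$b_{n,k}=(1+\min I_n)(n+2)^{k+3},\qquad |I_n|=(b_{n,2n+2}+1)(2n+4)^{2n+2}.$$
Say that $\varphi_i$ *orders* $I_n$ if, for some $u$, the values $\varphi_i(0),\ldots,\varphi_i(u)$ are defined, distinct, and include all of $I_n$. Their order of appearance is $<_i$. The *events* for $n$ are:

- the start of the construction;
- the enumeration into $V$ of a number below $n$;
- the discovery, for some $i\le n$, that $\varphi_i$ orders $I_n$.

There are at most $2n+2$ events for $n$, and they are handled one at a time. Block $n$ has a *pool*, initially $I_n$. At its $k$-th event, provided $n$ has not appeared in $V$, do the following.

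1. Enumerate the previous batch of this block, if any, into $P$.
2. If the event is the discovery of $<_i$, list the pool in that order. Retain every $(n+2)$-th element, and move the others into $N$.
3. Remove the least $b_{n,k}$ elements from the pool. They form the new *batch* $B$. Enumerate them into $L$ with *label* $j$, where $\langle j,u\rangle$ is the number of $y<n$ not yet enumerated into $V$.
4. Apply the rule to $n$, $B$, and the orders discovered so far, obtaining $T$. Enumerate $B-T$ into $P$.

If $n$ appears in $V$, enumerate the current batch into $P$, move the pool into $N$, and stop work on this block.

A pool of size $v\ge(2n+4)(b_{n,2n+2}+1)$ retains at least $v/(2n+4)$ elements after an event. Hence events never exhaust the pool.

Call $n$ and its block *surviving* if $n\notin V$. For such $n$, let $B_n$ and $T_n$ be the last values of $B$ and $T$. If $\varphi_i$ is a coding and $n\ge i$, then $<_i$ was among the orders used to choose $T_n$.

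Let $D_j$ be the set of elements of $L-P$ with label $j$, and put $L_j=L-D_j$. A grammar for $L_j$ is computable from $j$, since $L_j$ consists of $P$ and the elements of $L$ with other labels. Every sufficiently large surviving block contributes to both $P$ and $N$. So these sets are infinite, and $L$ and all the $L_j$ are languages.

**Lemma 5** *For every rule, the following hold.*

*(a) $L-P=\bigcup_{n\notin V}T_n$, and each $j$ is the label of infinitely many $B_n$.*

*(b) $B_n$ is a final segment of $L\cap[0,\max I_n]$, and fewer than $|B_n|/(n+1)$ elements of $L$ precede it.*

*(c) Fix a coding $\pi$, and let $s(J)$ be the number of surviving blocks met by a $\pi$-interval $J$. Then $s(J)=O(\sqrt{|P\cap J|}+1)$ and $s(J)=O(\sqrt{|N\cap J|}+1)$.*

*(d) $\mathbf{iurd}(N;\overline P)=1$. Hence $N$ is a negative explanation of intrinsic uniform quality 1 for $L$ and every $L_j$.*

**Proof of Lemma 5:** (a) Every batch other than the last batch of a surviving block goes entirely into $P$. The label of $B_n$ is the first component of $|\overline V\cap[0,n)|$, and this number takes every value as $n$ ranges over $\overline V$.

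(b) Batches are taken from the bottom of the pool. If $B_n$ is the $k$-th batch, at most $\min I_n+\sum_{1\le h<k}b_{n,h}<b_{n,k}/(n+1)$ elements of $L$ precede it.

(c) Both $P$ and $N$ have infinite recursive subsets. So there is a recursive $g$ such that $\pi$ lists all of $I_n$, and then $n$ further elements of each of $P$ and $N$, before any element of a block with index above $g(n)$. Disregard the finitely many blocks that are exceptions to Lemma 4 for $g$. If $J$ meets surviving blocks $n_0<\cdots<n_u$ among the rest, it contains the gaps between them. These hold at least $n_0+\cdots+n_{u-1}\ge u(u-1)/2$ elements of each of $P$ and $N$.

(d) Let $\pi=\varphi_i$ be a coding and $U=\overline P-N$. Only surviving blocks meet $U$. For surviving $n\ge i$, all elements of $U\cap I_n$ were retained in step 2 for $<_i$. Any two of them are therefore separated in that order by at least $n+1$ elements of $N\cap I_n$. For every $\pi$-interval $J$,
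$$|U\cap I_n\cap J|\le1+\frac{|N\cap I_n\cap J|}{n+1}.$$
Summing gives, for every $k\ge i$,
$$|U\cap J|\le\min I_k+s(J)+\frac{|N\cap J|}{k+1}.$$
By (c), $|U\cap J|=o(|N\cap J|)$. □

The next lemma turns these sets into a learning problem. It uses the size of the supplied grammar as a bound, an idea related to Freivalds and Wiehagen's learning from upper bounds on programs [FW79].

**Lemma 6** *Suppose every $D_j$ is infinite. There is an infinite $G$ such that $\mathcal L=\{L\}\cup\{L_j\mid j\in G\}$ has the following properties.*

*(a) One machine $\mathbf{TxtEx}$-identifies every $X\in\mathcal L$ when given any $p$ such that $W_p\subseteq X$ and $W_p$ meets every $D_j$ contained in $X$.*

*(b) No learner, computable or not, $\mathbf{TxtBc}^*$-identifies $\mathcal L$ from text alone.*

**Proof of Lemma 6:** Say that $p$ *singles out* $j$ if $j$ is the unique number with $W_p\cap D_j=\emptyset$. Let $G$ be the set of $j$ not singled out by any $p<j/2$. Each $p$ singles out at most one number, so at most $k$ members of $[0,2k]$ lie outside $G$. Thus $G$ is infinite.

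(a) If $X=L_j$, then $p$ singles out $j$, and so $j\le2p$. The machine computes $\min D_j$ in the limit for each $j\le2p$. It conjectures $L_j$ for the least such $j$ whose current candidate for $\min D_j$ has not appeared in the text. If there is none, it conjectures $L$. These conjectures converge to a grammar for $X$.

(b) Suppose some learner identifies $\mathcal L$, and take $\sigma$ for $L$ from Lemma 1. The $D_j$ are disjoint, so $\mathrm{content}(\sigma)\subseteq L_j$ for some $j\in G$. On a text for $L_j$ extending $\sigma$, almost all conjectures are finite variants of $L$. But $L-L_j$ is infinite. □

## 5.2 Hierarchies

In contrast to Corollary 1, Theorem 3 says that any loss of positive quality reduces learning power. The loss is not made up by uniformity in all codings, a negative explanation of quality 1, and the most liberal criterion combined.

**Theorem 3** *If $d_1<d_2$, then*
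$$\mathbf{Ap}^{d_2}\mathbf{TxtEx}-\mathbf{IUAp}^{d_1}\mathbf{IUACp}^1\mathbf{TxtBc}^*\neq\emptyset.$$
*This remains true if noncomputable learners are allowed in the second criterion.*

**Proof of Theorem 3:** Choose rationals $r,r'$ with $d_1<r<r'<d_2$. We need to split each batch evenly in many orders, with an error in the $i$-th order that does not depend on the number of orders.

**Claim 2** *There is a recursive sequence $\ell_0,\ell_1,\ldots$ with the following property. Given a finite set $B$ and linear orders $<_i$ on $B$ for finitely many $i$, there is an $H\subseteq B$ such that every $<_i$-interval $S$ of $B$ satisfies*
$$r|S|-2\ell_i\le|H\cap S|\le r'|S|+2\ell_i.$$

**Proof of Claim 2:** We use the Lovász local lemma [AS16, Lemma 5.1.1]. Suppose that each of finitely many events $E$ is independent of the family of its non-neighbours, and has a weight $x_E\in[0,1)$ with $\Pr(E)\le x_E\prod(1-x_{E'})$, the product being over its neighbours. Then with positive probability none of the events occurs.

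Put $\varepsilon=(r'-r)/2$ and $x_i=\varepsilon^22^{-i-2}$. Effectively choose $\ell_i$ with $2e^{-\varepsilon^2\ell_i}<x_i$. Put each element of $B$ into $H$ independently with probability $(r+r')/2$.

For each given order $<_i$, cut $B$ into consecutive pieces of size $\ell_i$ and a shorter remainder. A piece is *bad* if the proportion of it in $H$ lies outside $[r,r']$. By Hoeffding's inequality this has probability at most $2e^{-2\varepsilon^2\ell_i}$. Give this event weight $x_i$, and call two events neighbours if their pieces intersect.

A piece for $<_i$ meets at most $\ell_i$ pieces of each order, and $\sum_kx_k=\varepsilon^2/2$. Hence its weight times the product over its neighbours is at least
$$x_i\prod_k(1-x_k)^{\ell_i}\ge x_i(1-\varepsilon^2/2)^{\ell_i}\ge x_ie^{-\varepsilon^2\ell_i}\ge2e^{-2\varepsilon^2\ell_i}.$$
So some $H$ has no bad piece. Every $<_i$-interval consists of whole pieces and fewer than $2\ell_i$ other elements. □

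Run the construction with the rule that finds such an $H$ by exhaustive search and returns $T=B-H$.

**Claim 3** $\mathbf{iurd}(P;L)\ge r$.

**Proof of Claim 3:** Let $\pi=\varphi_i$ be a coding and $J$ a $\pi$-interval. For surviving $n\ge i$, the set $B_n\cap J$ is a $<_i$-interval of $B_n$, so Claim 2 applies to it. All elements of $L$ outside the sets $B_n$ belong to $P$. Therefore
$$|P\cap J|\ge r|L\cap J|-2\ell_i\,s(J)-\min I_i.$$
By Lemma 5(c), the error is $o(|L\cap J|)$. □

**Claim 4** *Every $D_j$ is infinite. If $D_j\subseteq X\subseteq L$ and $E\subseteq X-D_j$, then $\mathbf{rd}_{\mathrm{id}}(E;X)\le r'$.*

**Proof of Claim 4:** Fix an index $i$ of a coding. Let $n\ge i$ range over the infinitely many surviving numbers for which $B_n$ has label $j$. By Claim 2, $|T_n|\ge(1-r')|B_n|-2\ell_i$, so $D_j$ is infinite. For $J=[0,\max I_n]$, Lemma 5(b) gives
$$\frac{|E\cap J|}{|X\cap J|}\le1-\frac{|T_n|}{|L\cap J|}\le1-\frac{(1-r')|B_n|-2\ell_i}{\left(1+\frac1{n+1}\right)|B_n|}.$$
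The right side tends to $r'$. □

Take $\mathcal L$ from Lemma 6. By Claim 4, a positive explanation of $X\in\mathcal L$ with density at least $d_2$ meets every $D_j\subseteq X$. Hence $\mathcal L\in\mathbf{Ap}^{d_2}\mathbf{TxtEx}$.

By Claim 3 and Lemma 5(d), fixed grammars for $P$ and $N$ are admissible $\mathbf{IUAp}^{d_1}\mathbf{IUACp}^1$ information for every member of $\mathcal L$. A learner that succeeded with them would contradict Lemma 6(b). ■

The proof gives $r\le\mathbf{iurd}(P;L)\le\mathbf{ird}(P;L)\le r'$, so the mirror image of Theorem 1 is false. So is the mirror image of Theorem 2, for every oracle: each member of $\mathcal L$ has explanations of both kinds of quality 1, and the positive ones suffice for learning while the negative ones do not.

Uniformity of positive explanations also keeps its value.

**Theorem 4** *If $d>0$, then $\mathbf{UAp}^d\mathbf{TxtEx}-\mathbf{IAp}^1\mathbf{IUACp}^1\mathbf{TxtBc}^*\neq\emptyset$.*

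**Proof of Theorem 4:** Use the following rule. Cut $B$, in increasing order, into runs of $n+1$ members. Return the first complete run that avoids the first $(n+1)^2$ elements of every given order. There are more than $(n+1)^3$ complete runs, so one exists. Every $D_j$ is then infinite.

Let $\pi=\varphi_i$ be a coding and $n\ge i$ surviving. An initial $\pi$-interval $J$ that meets $T_n$ contains at least $(n+1)^2$ elements of $P\cap I_n$. Thus
$$|T_n\cap J|\le|P\cap I_n\cap J|/(n+1).$$
Summing as in Lemma 5(d) gives $\mathbf{ird}(P;L)=1$.

On the other hand, $T_n$ consists of $n+1$ consecutive members of $L$. So if $D_j\subseteq X\subseteq L$ and $E\subseteq X-D_j$, then $\mathbf{urd}_{\mathrm{id}}(E;X)=0$. Conclude by Lemma 6, as in Theorem 3. ■

It remains to separate the two levels of negative information. Part (a) below shows that Theorem 2 needs an oracle. Part (b) uses languages that have no negative explanation of nonzero quality, which Definition 3, like the definitions of [JS91], counts as identified.

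**Theorem 5**

*(a) $\mathbf{IACp}^1\mathbf{TxtEx}-\mathbf{IUAp}^1\mathbf{TxtEx}^*$ contains a class all of whose members have negative explanations of intrinsic uniform quality 1.*

*(b) $\mathbf{IACp}^1\mathbf{TxtEx}-\mathbf{IUAp}^1\mathbf{TxtBc}^*\neq\emptyset$.*

**Proof of Theorem 5:** Use the rule $T=\{\min B\}$. Every $D_j$ is infinite. Also $|(L-P)\cap J|\le s(J)$, so $\mathbf{iurd}(P;L)=1$ by Lemma 5(c).

(a) Let $e$ be a program for a machine $\mathbf M_e$. Put
$$K_e(X,Y)=\{\langle0,e\rangle\}\cup\{\langle1,x\rangle\mid x\in X\}\cup\{\langle y+2,z\rangle\mid y\in Y,\ z\in\mathbb N\}.$$
By the recursion theorem, obtain effectively from $e$ a grammar $p$ for $K_e(P,Y)$, where $Y$ is enumerated in the following stages. Let $\sigma_0$ be empty, and let $L^k$ be the part of $L$ enumerated in $k$ steps.

*Stage $k$.* Search for an extension $\tau$ of $\sigma_k$, with content in $K_e(L,[0,k))$, such that $\mathbf M_e(p,\tau)\ne\mathbf M_e(p,\sigma_k)$. If one is found, enumerate $k$ into $Y$. Let $\sigma_{k+1}$ be $\tau$ followed by the elements of $K_e(L^k,[0,k])$ below $k$, and go to stage $k+1$.

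If all stages end, let $\mathcal L_e=\{K_e(L,\mathbb N)\}$. The $\sigma_k$ form a text for this language on which $\mathbf M_e(p,\cdot)$ diverges.

If stage $k$ never ends, let $j$ be the least number that is not the label of any $x$ with $\langle1,x\rangle\in\mathrm{content}(\sigma_k)$. Let
$$\mathcal L_e=\{K_e(L,[0,k)),\ K_e(L_j,[0,k))\}.$$
These two languages differ infinitely. Both have texts extending $\sigma_k$, on which $\mathbf M_e(p,\cdot)$ converges to the same grammar.

Every coding induces a coding of the column $\{1\}\times\mathbb N$, and its intervals restrict to intervals there. So in both cases $W_p$ has intrinsic uniform quality 1 in each member of $\mathcal L_e$. It follows that $\bigcup_e\mathcal L_e\notin\mathbf{IUAp}^1\mathbf{TxtEx}^*$. Likewise, each member has a negative explanation of intrinsic uniform quality 1, namely $\{1\}\times N$ together with all non-members outside column 1. This set is r.e. because $Y$ is recursive.

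To learn the class from a negative explanation $W_q$ of quality 1, read $e$ from the text. By Lemma 2, $W_q$ meets column $y+2$ exactly when $y\notin Y$. Conjecture $K_e(L,\mathbb N)$ until such a column is found. If one is found, the least such $y$ is $k$, and it is obtained in the limit. Simulating the stages below $k$ yields $j$, and $\min D_j$ is then obtained in the limit. Whether $\langle1,\min D_j\rangle$ appears in the text decides between the two members of $\mathcal L_e$.

(b) Consider the sets $L\cup N$ and $L_j\cup N$ for $j\in\mathbb N$. They are languages, since their complements contain the final pools of the surviving blocks. These complements lie in $\overline P-N$, which has no infinite r.e. subset by Lemmas 2 and 5(d). So the class belongs vacuously to $\mathbf{IACp}^1\mathbf{TxtEx}$. The set $P\cup N$ is a common positive explanation of intrinsic uniform quality 1, and the argument of Lemma 6(b) applies. ■

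Corollary 1 and Theorems 3–5 determine exactly how learning power depends on the two qualities.

**Corollary 2** *Let $\mathbf{Cr}$ be $\mathbf{TxtEx}^a$ or $\mathbf{TxtBc}^a$, where $a\in\mathbb N\cup\{*\}$.*

*(a)* $\mathbf{IAp}^{d_1}\mathbf{IACp}^{d_2}\mathbf{Cr}\subseteq\mathbf{IAp}^{d_3}\mathbf{IACp}^{d_4}\mathbf{Cr}\iff[\,d_1\le d_3\text{ and }\lceil d_2\rceil\le\lceil d_4\rceil\,]$.

*(b) Part (a) remains true if either prefix, or both, is replaced on both sides by its uniform version.*

*(c) If $d_1>0$, then $\mathbf{IAp}^{d_1}\mathbf{IACp}^{d_2}\mathbf{Cr}\subset\mathbf{IUAp}^{d_1}\mathbf{IACp}^{d_2}\mathbf{Cr}$, and likewise with $\mathbf{IUACp}$.*

In a fixed coding, the condition corresponding to (a) is $d_1\le d_3$ and $d_2\le d_4$ [JS91, Corollary 4].

# 6 Conclusions

The symmetry between positive and negative partial explanations depends on fixing a numbering of the strings. When quality must hold in every recursive numbering, positive explanations retain a strict hierarchy, which only nonrecursive languages can witness. Negative explanations have two levels. Where good negative explanations exist, what they add to a positive explanation of nonzero quality is purely computational.

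Three matters are left open. We have not determined the weakest oracles for which Theorem 2 holds, or whether Theorem 5(b) has a witness all of whose members have negative explanations of quality 1. We have not compared $\mathbf{IACp}^1$ with $\mathbf{IUACp}^1$. Finally, it would be of interest to characterize the languages that have a positive explanation of intrinsic quality strictly between 0 and 1.
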